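# Approximate Strong Equilibria in Pay or Play Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay or play game each player chooses between a fixed cost and a cost that grows with the set of players who decline to pay. Such games always have a semi-strong equilibrium, but may have no equilibrium that resists coalitions whose members randomize. We ask how much coalitional stability can be gained by giving up a little individual stability. Costs are nonnegative, approximation is multiplicative, and all randomization is independent.

For $1\le\alpha\le\beta$, we show that every pay or play game has a mixed profile that is both $\alpha$-Nash and $\beta$-strong if and only if $(\alpha-1)(\beta-1)\ge1$. Hence a 2-strong equilibrium always exists, and 2 is optimal. In contrast, a coalition may improve on the unique Nash equilibrium by a factor of about $n/\ln n$. For submodular costs the optimal factor is $(5\sqrt5-9)/2\approx1.09$, and the computational threshold is $4/3$. A $(4/3+\epsilon)$-strong equilibrium can be found in randomized polynomial time from value queries, and every constant below $4/3$ is PPAD-hard.

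## 1 Introduction

A person who buys a vaccine replaces an uncertain cost by a certain one, and also helps those who stay exposed. Oren, Schapira and Tennenholtz [14] abstracted such decisions as *pay or play* games. They proved that every Nash equilibrium of these games is *semi-strong*: after any profitable joint deviation, some deviator wants to move again. They also gave a two-player example with a profitable joint deviation, in which each player sometimes pays for the sake of the other.

Semi-strength does not bound what a coalition gains if its members keep their word. We will see that this gain can be nearly linear in the number of players. Now suppose that players ignore small improvements. Is there then a profile from which no coalition gains much? How does the answer depend on how much individuals are willing to ignore?

**A Game-Theoretic Formulation.** A mixed profile is *$\alpha$-Nash* if no player can lower her cost by a factor greater than $\alpha$. It is *$\beta$-strong* if no coalition can lower the cost of each of its members by a factor greater than $\beta$. Coalitions may have any size, and their deviations need not be self-enforcing. As in [14], players randomize independently, both before and after a deviation. Since we compare costs by ratios, we assume throughout that fixed costs are positive and that costs of playing are nonnegative.

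**Our Contributions.** Our main result is the exact trade-off between the two kinds of stability. For $1\le\alpha\le\beta$, a profile that is both $\alpha$-Nash and $\beta$-strong exists in every pay or play game if and only if
$$(\alpha-1)(\beta-1)\ge1 .$$
So a slack of $1+\epsilon$ for individuals, with $0<\epsilon\le 1$, limits every coalition to a factor of $1+1/\epsilon$. This holds for any number of players and any monotone costs. The profile has a simple description: each player pays as often as she can while staying within a factor $\alpha$ of her best response.

We also find the exact trade-off for each bound on the *degree* of the costs, a measure of how steeply they grow. Submodular costs have degree one. Lastly, we determine which constant factors can be attained efficiently, assuming that PPAD is hard. The table lists the resulting tight values of $\beta$.

| | Submodular costs | Monotone costs |
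|---|---|---|
| Guaranteed by exact Nash equilibria | $4/3$ | $(1+o(1))\,n/\ln n$ |
| Guaranteed by some mixed profile | $(5\sqrt5-9)/2$ | $2$ |
| Randomized polynomial time | $4/3+\epsilon$; PPAD-hard below $4/3$ | PPAD-hard for every constant |

**Related Work.** Strong equilibrium is due to R. Aumann [4]. Multiplicative relaxations have been studied for pure profiles in network design [1], scheduling [10] and coordination games [2]. Geffner and Tennenholtz [11] make equilibria semi-strong by adding actions to the game. Liu, Farina and Ozdaglar [12] study the complexity of minimizing additive coalitional gains over correlated profiles. We know of no earlier constant-factor guarantee against mixed coalitional deviations in pay or play games.

The closest quantitative results concern selfish routing. Our constant for exact equilibria of degree $d$ is Roughgarden's price of anarchy for polynomial latencies [16], and our lower-bound games are atomic versions of Pigou's network. Y. Aumann and Dombb [5] ask by what factor all players can improve on an equilibrium together. Christodoulou, Koutsoupias and Spirakis [6] trade approximate stability against social cost in congestion games. Social cost is not a usable proxy here, since the pure price of stability can be linear in $n$ even for submodular costs [14]. We instead single out one member of each coalition. Our profiles are fixed points of smoothed best responses, an idea familiar from quantal response equilibria [13].

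Best-shot public goods games on directed graphs are pay or play games. Their additively approximate well-supported equilibria are PPAD-hard to find [15], with a tight bound given in [8]. Like [8], we reduce from Pure-Circuit [7]. Our reduction must also handle players who put weight on much worse actions. Our algorithm uses a logarithmic change of variables known from power control [17].

## 2 Model and Preliminaries

There is a set $N$ of $n\ge2$ players. Player $i$ incurs $h_i>0$ if she pays. If she plays, and $S\ni i$ is the set of those who play, she incurs $g_i(S)\ge0$. Each $g_i$ is monotone nondecreasing. Rescaling one player's costs does not affect ratios, so we take $h_i=1$.

A profile is a vector $q\in[0,1]^n$, where $q_i$ is the probability that $i$ *plays* (this is $1-x_i$ in [14]). Let $R$ contain each $j\ne i$ independently with probability $q_j$, and put
$$t_i(q)=\mathbb E\,g_i(R\cup\{i\}),\qquad c_i(q)=1-q_i+q_i\,t_i(q).$$
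The function $t_i$ is continuous and nondecreasing. Player $i$'s cost is $c_i(q)$, and her best response costs $\min\{1,t_i(q)\}$. When the profile changes from $q$ to $p$, the *deviators* are the players with $p_i\ne q_i$.

**Definition 2.1** *A profile $q$ is* $\alpha$-Nash *if $c_i(q)\le\alpha\min\{1,t_i(q)\}$ for all $i$. It is* $\beta$-strong *if for every profile $p\neq q$ some deviator $i$ has $c_i(q)\le\beta c_i(p)$. It is an* $(\alpha,\beta)$-equilibrium *if it has both properties.*

For $\beta=1$ this is the strong equilibrium of [14]. A $\beta$-strong profile is $\beta$-Nash, so it suffices to consider $1\le\alpha\le\beta$.

**Definition 2.2** *Let $d$ be a positive integer. A game has* degree at most $d$ *if $t_i(rq)\ge r^d\,t_i(q)$ for all $i$, all $q$ and all $r\in[0,1]$.*

We say that the costs are *polynomial of degree $d$* if $g_i(S)=\sum_{T\subseteq S\setminus\{i\},\,|T|\le d}w_{i,T}$ with all $w_{i,T}\ge0$. For $d=1$ we call them *additive*. Additive costs are submodular. Part (c) below is a standard sampling inequality (see [9]).

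**Claim 2.3** *(a) Polynomial costs of degree $d$ give a game of degree at most $d$. (b) Every $n$-player game has degree at most $n-1$. (c) Submodular costs give a game of degree at most 1.*

**Proof:** In (a), $t_i$ is a polynomial of degree at most $d$ with nonnegative coefficients.

For the other parts, note that the random set for $rq$ is obtained from $R$ by keeping each element with probability $r$. All elements are kept with probability at least $r^{n-1}$, which gives (b).

For (c), fix $R$ and write $g_i(R\cup\{i\})$ as $g_i(\{i\})$ plus the marginal costs of the elements of $R$, added in a fixed order. Each element survives with probability $r$, and deleting others does not decrease its marginal cost. So the expected cost after the deletions is at least $r\,g_i(R\cup\{i\})$. □

## 3 Approximate Strong Equilibria

We first find the trade-off for each degree, and then let the degree grow. For $\alpha\ge1$ and $s\in[0,1)$ define
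$$\tau_\alpha(s)=\frac{1-s}{\alpha-s}.$$
This is the solution $\tau$ of $1-s+s\tau=\alpha\tau$. It is nonincreasing in $s$ and strictly decreasing in $\alpha$. Define
$$B_d(\alpha)=\sup_{s\in[0,1),\ r\in[0,1]}\ \frac{1-s+s\,\tau_\alpha(s)}{1-rs+r^{d+1}s\,\tau_\alpha(s)}.\tag{1}$$
Since $\tau_1\equiv1$, we have
$$B_d(1)=\frac1{1-\max_{r\in[0,1]}(r-r^{d+1})}=\frac1{1-d\,(d+1)^{-1-1/d}}.\tag{2}$$

### 3.1 Sufficient Conditions for Existence

A coalition can do better than its members' individual best responses only if someone pays more often. The member who cuts back her play the most, in relative terms, gains a limited amount.

**Claim 3.1** *Let $p\ne q$ be profiles in a game of degree at most $d$. Some deviator $i$ satisfies one of the following:*

1. $c_i(p)\ge\min\{1,t_i(q)\}$.
2. *$q_i>0$, and $c_i(p)\ge1-rq_i+r^{d+1}q_i\,t_i(q)$ for some $r\in[0,1)$.*

**Proof:** If $p\ge q$ coordinatewise, then $t_i(p)\ge t_i(q)$ for all $i$, and every deviator satisfies the first condition.

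Otherwise, let $i$ minimize $p_i/q_i$ among the players with $q_i>0$, and let $r<1$ be the minimum. Then $p\ge rq$, so $t_i(p)\ge t_i(rq)\ge r^dt_i(q)$. Since $p_i=rq_i$, the second condition holds. □

**Theorem 3.2** *If $1\le\alpha\le\beta$ and $\beta\ge B_d(\alpha)$, then every game of degree at most $d$ has an $(\alpha,\beta)$-equilibrium. Moreover, every Nash equilibrium of such a game is $B_d(1)$-strong.*

**Proof:** First let $\alpha>1$. Define the continuous function $\varphi:[0,\infty)\to[0,1]$ by
$$\varphi(t)=\begin{cases}\dfrac{1-\alpha t}{1-t}&t\le1/\alpha,\\[4pt]0&t\ge1/\alpha.\end{cases}$$
By Brouwer's theorem there is a profile $q$ with $q_i=\varphi(t_i(q))$ for all $i$. Substitution gives $c_i(q)=\min\{1,\alpha t_i(q)\}$, so $q$ is $\alpha$-Nash.

Let $p\ne q$, and let $i$ be the deviator from Claim 3.1. In the first case of the claim, $c_i(q)\le\alpha c_i(p)$. Consider the second case. If $q_i=1$, then $t_i(q)=0$ and $c_i(q)=0$. If $0<q_i<1$, then $t_i(q)=\tau_\alpha(q_i)$, and (1) with $s=q_i$ gives $c_i(q)\le B_d(\alpha)c_i(p)$. Thus $q$ is $\beta$-strong.

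Now let $\alpha=1$, and let $q$ be any mixed Nash equilibrium. One exists by Nash's theorem. In the first case of Claim 3.1, $c_i(q)\le c_i(p)$. In the second case $q_i>0$, so $c_i(q)=t_i(q)\le1$. By (2),
$$c_i(p)\ge t_i(q)\bigl(1-q_i(r-r^{d+1})\bigr)\ge c_i(q)/B_d(1).\qquad\square$$

The profile in this proof does not depend on $d$. Also, no player's cost in it exceeds her fixed cost.

### 3.2 Tightness

The condition of Theorem 3.2 is necessary even for symmetric games. The proof has to rule out asymmetric profiles too, so the deviation divides its gains in proportion to the players' current costs.

**Theorem 3.3** *If $1\le\alpha\le\beta<B_d(\alpha)$, there is an $a>0$ such that, for all large $n$, the game with $g_i(S)=a(|S|/n)^d$ has no $(\alpha,\beta)$-equilibrium.*

These costs are polynomial of degree $d$, as one sees by expanding $|S|^d$.

**Proof:** Choose $s$ and $r$ for which the ratio in (1) exceeds $\beta$. By continuity, it still exceeds $\beta$ when $\alpha$ is replaced by some $\alpha'>\alpha$. Call the new ratio $\gamma$, and let $\tau=\tau_{\alpha'}(s)\in(0,1)$. The ratio is at most 1 if $s=0$ or $r\in\{0,1\}$, so $s,r\in(0,1)$. Put
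$$a=\tau/s^d,\qquad\sigma=r^d\tau,\qquad f(x)=1-x+ax^{d+1}.$$
Then $\gamma=f(s)/f(rs)$ and $f(rs)=1-rs(1-\sigma)$. As $f$ is convex and $f(rs)<f(s)$, it is increasing on $[s,1]$. We also have
$$f(rs)-r^df(s)=(1-s)(1-r^d)+s(1-r)(1-\sigma)\ge0 .$$
Hence $\gamma\le r^{-d}$, that is,
$$\tau/\gamma\ge\sigma.\tag{3}$$

Write $\bar x$ for the average coordinate of a vector $x$. Under a profile $x$, the variable $|R\cup\{i\}|/n$ has mean within $1/n$ of $\bar x$ and standard deviation at most $1/(2\sqrt n)$. The map $y\mapsto ay^d$ is $ad$-Lipschitz on $[0,1]$, so
$$|t_i(x)-a\bar x^{\,d}|\le\eta:=2ad/\sqrt n\quad\text{for all } i \text{ and } x.\tag{4}$$
Take $n$ large enough that
$$\eta<\min\Bigl\{\tau_\alpha(s)-\tau,\ \ \gamma-\alpha,\ \ \frac{(\gamma-\beta)\sigma}{1+\beta}\Bigr\}.$$
Let $q$ be $\alpha$-Nash. We show that $q$ is not $\beta$-strong.

First, $\bar q>s$. Otherwise some player has $q_i\le s$, and $t_i(q)\le\tau+\eta$ by (4). But $c_i(q)\le\alpha t_i(q)$ means that $t_i(q)\ge\tau_\alpha(q_i)\ge\tau_\alpha(s)>\tau+\eta$, a contradiction.

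It now follows from (4) and the $\alpha$-Nash condition that $\tau-\eta\le c_i(q)\le\alpha$ for all $i$. The average cost is at least $f(\bar q)-\eta\ge f(s)-\eta$. Define target costs
$$z_i=\frac{c_i(q)+\eta}{\gamma}.$$
By (3) and the choice of $\eta$, each $z_i$ lies in $[\sigma,1]$. Also $\bar z\ge f(s)/\gamma=1-rs(1-\sigma)$.

Let $p_i=(1-z_i)/(1-\sigma)$. Then $p$ is a profile and $\bar p\le rs$. By (4), $t_i(p)\le\sigma+\eta$, and so
$$c_i(p)\le1-p_i(1-\sigma)+\eta=z_i+\eta .$$
Consequently every player has
$$c_i(q)-\beta c_i(p)\ \ge\ (\gamma-\beta)z_i-(1+\beta)\eta\ >\ 0 .$$
In particular $p\neq q$, and $q$ is not $\beta$-strong. □

### 3.3 The Optimal Factors

We can now prove the main result.

**Theorem 3.4** *Let $1\le\alpha\le\beta$. Every pay or play game has an $(\alpha,\beta)$-equilibrium if and only if $(\alpha-1)(\beta-1)\ge1$. In particular, every pay or play game has a 2-strong equilibrium, and no smaller factor suffices, even for symmetric games.*

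**Proof:** Every game has finite degree. By Theorems 3.2 and 3.3, the required condition is therefore $\beta\ge\sup_dB_d(\alpha)$.

The numerator in (1) equals $\alpha(1-s)/(\alpha-s)$, and the denominator is at least $1-s$. So the ratio is at most $\alpha/(\alpha-s)$. It approaches this value if we fix $r<1$, let $d\to\infty$, and then let $r\to1$. Letting $s\to1$ gives $\sup_dB_d(\alpha)=\alpha/(\alpha-1)$, which is infinite for $\alpha=1$. Finally, $\beta\ge\alpha/(\alpha-1)$ is equivalent to $(\alpha-1)(\beta-1)\ge1$. □

For submodular costs, gains of about nine percent are all that must be tolerated.

**Theorem 3.5** *Every pay or play game with submodular costs has an $\alpha$-strong equilibrium if and only if $\alpha\ge(5\sqrt5-9)/2$.*

**Proof:** Submodular costs have degree at most 1, and for $d=1$ the games of Theorem 3.3 are additive. So the required condition is $B_1(\alpha)\le\alpha$. Since $B_1(1)=4/3$, we may assume that $\alpha>1$.

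As $s$ ranges over $[0,1)$, the number $t=\tau_\alpha(s)$ ranges over $(0,1/\alpha]$, and $s=(1-\alpha t)/(1-t)$. The condition says that
$$1-rs+r^2st\ge t\quad\text{for all such } t \text{ and all } r\in[0,1].$$
For $t\le1/2$ the left side is smallest at $r=1$, where it equals $\alpha t\ge t$. For $t\ge1/2$ its minimum is $1-s/(4t)$, and the inequality becomes
$$\alpha\ge\psi(t):=1/t-4(1-t)^2 .$$
This holds automatically for $t\ge1/\alpha$. The condition is thus $\alpha\ge\max_{[1/2,1]}\psi$. Since $\psi'(t)=-(2t-1)(4t^2-2t-1)/t^2$, the maximum is attained at $t=(1+\sqrt5)/4$. Its value is $(5\sqrt5-9)/2$. □

Exact equilibria, although semi-strong, can be much less stable.

**Claim 3.6** *The least $\beta$ for which all Nash equilibria of all $n$-player games are $\beta$-strong is $B_{n-1}(1)=(1+o(1))\,n/\ln n$. For submodular costs the least such $\beta$ is $4/3$. Both bounds are tight for games with a unique Nash equilibrium.*

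**Proof:** The upper bounds follow from Claim 2.3 and Theorem 3.2, and the asymptotic form follows from (2).

For tightness, let $g_i(N)=1-\epsilon$, and let $g_i(S)=0$ for $S\neq N$. Playing is strictly dominant, so each player's equilibrium cost is $1-\epsilon$. If all play with probability $r$, each cost is at most $1-r+r^n$. For the best $r$ this is $1/B_{n-1}(1)$. Now let $\epsilon\to0$.

For $n=2$ these costs are additive. Further players, who affect nobody and play at cost zero, can be added to that game. □

### 3.4 The Role of the Assumptions

Both defining features of pay or play games are needed for a constant factor. Fix any $\beta\ge1$. In the first example the costs are monotone, but the cost of paying is not fixed.

**Example 3.7** There are two players. Playing costs 0 if the opponent pays, and 1 if she plays. Paying costs $1/(3\beta)$ if the opponent pays, and $2\beta$ if she plays.

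Suppose that $q$ is $\beta$-strong, and let $j$ be the opponent of $i$. Then $c_i(q)\le\beta q_j$. The expected cost of paying is positive and at least $2\beta q_j$, so $q_i\ge1/2$. This holds for both players, so both costs are at least $1/2$. By paying together they would each incur $1/(3\beta)$. Hence no profile is $\beta$-strong.

In the second example the cost of paying is fixed, but monotonicity fails.

**Example 3.8** Arrange three pairs of players in a directed cycle. Paying costs 1. Playing costs $M=9\beta^3$ if one's partner pays or if both members of the preceding pair play. Otherwise it costs 0.

Suppose that $q$ is $\beta$-strong, so that $q_it_i(q)\le\beta$ for all $i$. If $q_i\ge1/2$, then the partner of $i$ pays with probability at most $2\beta/M<1/2$. So each pair is either *on*, with both play probabilities at least $1/2$, or *off*, with both below $1/2$. In an off pair $t_i(q)\ge M/2$, and hence $q_i\le2\beta/M$.

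A pair that follows an on pair has $t_i(q)\ge M/4$, so it is off. Suppose that an off pair follows an off pair. Its members have costs above $1/2$. By playing together they would incur at most $M(2\beta/M)^2=4/(9\beta)$, a contradiction. Thus on and off alternate around an odd cycle, which is impossible.

## 4 Computing Approximate Strong Equilibria

The proof of Theorem 3.2 uses Brouwer's theorem. We now ask which factors can be reached efficiently.

### 4.1 An Algorithm for Submodular Costs

We use a gentler response rule, under which a player plays with probability $\min\{1,1/(3t_i)\}$. Here $1/0=\infty$.

**Claim 4.1** *Consider a game of degree at most 1. Suppose that $q_i=\min\{1,1/(3\lambda_it_i(q))\}$ for all $i$, where each $\lambda_i\in[1/\Lambda,\Lambda]$. Then $q$ is $(4\Lambda/3)$-strong.*

**Proof:** Assume first that all $\lambda_i=1$, and write $t=t_i(q)$. We check that both lower bounds in Claim 3.1 are at least $\frac34c_i(q)$.

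If $t\le1/3$, then $q_i=1$ and $c_i(q)=t$. The first bound equals $t$, and the second is $1-r+r^2t\ge t$.

If $t>1/3$, then $q_it=1/3$ and $c_i(q)=\frac43-q_i\le\frac43$. The inequality $(q_i-\frac23)^2\ge0$ gives $c_i(q)\le4/(9q_i)=\frac43t$. This handles the first bound. The second bound is
$$1-rq_i+\tfrac13r^2\ \ge\ 1-\tfrac34q_i^2\ \ge\ 1-\tfrac34q_i\ =\ \tfrac34c_i(q).$$

For general $\lambda_i$, this shows that $q$ is $4/3$-strong in the game with costs $\lambda_ig_i$. At every profile, passing to that game multiplies $c_i$ by a number between 1 and $\lambda_i$. So a ratio of two costs of player $i$ changes by a factor of at most $\Lambda$. □

Let $L=\ln\bigl(3\max\{1,\max_ig_i(N)\}\bigr)$. This is at most linear in the bit length of the costs.

**Theorem 4.2** *For submodular costs given by value queries and $0<\epsilon\le1$, a $(4/3+\epsilon)$-strong equilibrium can be found with high probability in time polynomial in $n$, $1/\epsilon$ and the bit length of the costs. For explicitly given additive costs the algorithm is deterministic.*

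**Proof:** For $u\in[0,\infty)^n$, write $e^{-u}$ for the profile $(e^{-u_j})_j$. Let $\|\cdot\|$ be the maximum norm. Monotonicity and Claim 2.3(c) give
$$t_i(e^{-u})\ge e^{-\|u-v\|}\,t_i(e^{-v}).\tag{5}$$
Hence the map $T$ defined by $T_i(u)=\ln\max\{1,3t_i(e^{-u})\}$ is nonexpansive. Its values lie in $[0,L]^n$.

Let $\eta=\epsilon/20$ and $\delta=\eta/L$. The contraction $(1-\delta)T$ has a fixed point $u^*$, and $\|T(u^*)-u^*\|\le\delta L=\eta$. Start from $u=0$ and apply $(1-\delta)T$ repeatedly, with error at most $\delta\eta$ in each step, staying inside $[0,L]^n$. After $k=\lceil\delta^{-1}\ln(L/\eta)\rceil$ steps,
$$\|u-u^*\|\le(1-\delta)^kL+\eta\le2\eta .$$
It follows that $\|T(u)-u\|\le5\eta$.

Now compute numbers $\hat t_i$ within a factor $e^\eta$ of $t_i(e^{-u})$, and output $q_i=\min\{1,1/(3\hat t_i)\}$. Then $\|-\ln q-u\|\le6\eta$. By (5), $\hat t_i$ is within a factor $e^{7\eta}$ of $t_i(q)$. Claim 4.1 shows that $q$ is $\frac43e^{7\eta}$-strong, and $\frac43e^{7\eta}\le\frac43+\epsilon$.

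It remains to evaluate $t_i(x)$ with inverse-polynomial relative error. By (5), we may first round $x$ to a rational vector with small relative error. For additive costs the evaluation is then exact.

For submodular costs, put $F(S)=g_i(S\cup\{i\})$. Sample $R$ according to $x$, let $R_{<j}$ be the set of its elements smaller than $j$, and let
$$X=F(\emptyset)+\sum_{j\ne i}x_j\bigl(F(R_{<j}\cup\{j\})-F(R_{<j})\bigr).$$
Telescoping and independence give $\mathbb EX=t_i(x)$. Each of the $n$ terms lies in $[0,t_i(x)]$. Indeed, the marginal cost of $j$ is at most $F(\{j\})$ by submodularity, and both $F(\emptyset)$ and $x_jF(\{j\})$ are at most $t_i(x)$ by monotonicity. So $0\le X\le n\,\mathbb EX$. By Hoeffding's inequality and a union bound, polynomially many samples make all the evaluations accurate with high probability. □

### 4.2 Computational Hardness

A factor below $4/3$ is hard to obtain even against single players. At degree two, every constant factor is hard.

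**Theorem 4.3** *Finding an $\alpha$-Nash profile of a pay or play game is PPAD-hard*

*(a) for every constant $1\le\alpha<4/3$, with additive costs;*

*(b) for every constant $\alpha\ge1$, with polynomial costs of degree 2.*

*In both cases each player's cost depends on at most two other players.*

Since $\alpha$-strong profiles are $\alpha$-Nash, finding one is also hard at these factors, wherever Section 3 guarantees that one exists.

**Proof:** We reduce from Pure-Circuit, which is PPAD-complete [7, Theorem 2.1]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that every gate is satisfied:

- NOR has inputs $u,v$ and output $w$. If both inputs are 0, then $w$ is 1. If some input is 1, then $w$ is 0.
- PURIFY has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, both outputs equal $u$.

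Increasing $\alpha$ slightly, we may assume that it is rational and greater than 1. All constants below are chosen rational. In case (a) put $\theta=1/2$ and $H=2-\alpha$. In case (b) put $\theta=1/(2\alpha)$ and $H=1/2$.

Let $q$ be an $\alpha$-Nash profile of the game we construct, and write $t_i=t_i(q)$. If $t_i\le\theta$, then $c_i(q)\le\alpha t_i$ gives $q_i\ge(1-\alpha t_i)/(1-t_i)\ge H$. Also, $q_it_i\le c_i(q)\le\alpha$ for every player.

For $\nu>0$, a *$\nu$-inverter with input $z$* is a player with $t_i=\theta z/\nu$. The input has the form $q_u$ or $q_u+q_v$, or also $q_uq_v$ in case (b). Such costs are of the required kind. With $K=\alpha/\theta\ge2$, the inverter's output $q_i$ satisfies
$$z\le\nu\ \Rightarrow\ q_i\ge H,\qquad\qquad z\ge\xi>0\ \Rightarrow\ q_i\le K\nu/\xi.\tag{6}$$

The key step is to make low signals arbitrarily small while keeping high signals high. This is where $4/3$ appears.

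**Claim 4.4** *There is a constant $\lambda_0\in(0,H)$ with the following property. For every constant $\lambda>0$ there is a constant-size gadget, an* amplifier, *whose output is at most $\lambda$ when its input is at most $\lambda_0$, and at least $H$ when its input is at least $H$.*

**Proof:** In case (a), the assumption $\alpha<4/3$ says exactly that $2(\alpha-1)<H$. So we can choose $\lambda_0\in(0,H/2)$ with
$$\rho:=\frac{2(\alpha-1)}{H-2\lambda_0}<1 .$$
Consider a $\nu$-inverter with $\nu\le\lambda_0$ and input at least $H$. It has $t_i\ge H/(2\nu)>1$. The inequality $c_i(q)\le\alpha$ reads $q_i(t_i-1)\le\alpha-1$, so
$$q_i\le\frac{2\nu(\alpha-1)}{H-2\nu}\le\rho\nu .$$
Chain inverters with parameters $\lambda_0,\rho\lambda_0,\dots,\rho^{m-1}\lambda_0$. The one with parameter $\rho^k\lambda_0$ maps inputs at most $\rho^k\lambda_0$ to outputs at least $H$. It maps inputs at least $H$ to outputs at most $\rho^{k+1}\lambda_0$. Take $m$ positive and even with $\rho^m\lambda_0\le\lambda$.

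In case (b), let $\lambda_0=H^4/(2K^3)$. A *stage* with parameter $\nu\le\lambda_0$ feeds its input to two $\nu$-inverters, and feeds the product of their outputs to a $(K\nu/H)^2$-inverter. If the input is at least $H$, then by (6) the product is at most $(K\nu/H)^2$ and the output is at least $H$. If the input is at most $\nu$, then the product is at least $H^2$ and the output is at most $K^3\nu^2/H^4\le\nu/2$. Chain enough stages, with parameters $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$. □

Put $\mu=\lambda_0H/K$ and $\lambda=\mu^2/K$, so that $2\lambda\le\mu\le\lambda_0<H$. By (6), a $\mu$-inverter followed by an amplifier maps inputs at most $\mu$ to outputs at least $H$. It maps inputs at least $H$ to outputs at most $\lambda$. Call this gadget a *negator*.

Each node $v$ of the circuit is a player. We read her value as 0 if $q_v\le\lambda$, as 1 if $q_v\ge H$, and as $\bot$ otherwise. Each gate uses fresh internal players, and its output nodes are the last players of its gadgets.

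- For NOR, $w$ is the output of a negator with input $q_u+q_v$. If both inputs are 0, the sum is at most $\mu$, so $w$ is 1. If some input is 1, the sum is at least $H$, so $w$ is 0.
- For PURIFY, $v$ is the output of an amplifier with input $q_u$. Thus $v$ is 0 if $q_u\le\mu$, and 1 if $q_u\ge H$. To obtain $w$, feed $q_u$ to a $\lambda$-inverter followed by a negator. If $q_u\le\lambda$, the inverter outputs at least $H$, so $w$ is 0. If $q_u\ge\mu$, it outputs at most $K\lambda/\mu=\mu$, so $w$ is 1. Both outputs therefore copy a Boolean input. Since $q_u\le\mu$ or $q_u\ge\mu$, some output is always Boolean.

The game has size linear in the circuit, and each of its $\alpha$-Nash profiles yields a solution. □

## 5 Example: Vaccination Games

In the game of Aspnes, Chang and Yampolskiy [3], the players are the nodes of a graph and a vaccine costs $c>0$. An unvaccinated node whose component of unvaccinated nodes has size $k$ incurs $lk/n$, where $l>0$. These games have pure equilibria [3], which resist all pure coalitional deviations [14]. Against mixed deviations the picture is different.

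**Claim 5.1** *Every vaccination game has a 2-strong equilibrium. For every $n$ divisible by 4, some $n$-node vaccination game with $c<l$ has a unique Nash equilibrium, which is not $\beta$-strong for any $\beta<\sqrt n/8$.*

**Proof:** The first statement is a case of Theorem 3.4. For the second, take a path on $m=n/4$ nodes together with $3m$ isolated nodes. Let $c=2$ and $l=4$. Playing costs at most 1, so it is strictly dominant. In equilibrium each node of the path incurs 1.

Let each node of the path vaccinate with probability $x=m^{-1/2}$. Given that a node plays, its component has expected size at most $1+2\sum_{k\ge1}(1-x)^k\le2/x$. Its cost is therefore at most $2x+2/(xm)=8/\sqrt n$. □

## 6 Conclusions

With nonnegative costs and independent randomization, individual and coalitional stability in pay or play games trade off exactly along the curve $(\alpha-1)(\beta-1)=1$, for $\alpha\le\beta$. A fixed cost and monotonicity together guarantee a 2-strong equilibrium, and neither property alone guarantees any constant. Submodularity lowers the factor to about 1.09 and puts the computational threshold at $4/3$.

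Two questions remain. Claim 3.1 uses independence, so our upper bounds do not cover coalitions that correlate their actions. Also, our hardness proof relies on one-directional effects between players. It does not settle whether a 2-strong equilibrium of a vaccination game can be found in polynomial time.

## References

[1] S. Albers. On the value of coordination in network design. *SIAM Journal on Computing*, 2009.

[2] E. Anshelevich and S. Sekar. Approximate equilibrium and incentivizing social coordination. arXiv:1404.4718.

[3] J. Aspnes, K. Chang and A. Yampolskiy. Inoculation strategies for victims of viruses and the sum-of-squares partition problem. *Journal of Computer and System Sciences*, 2006.

[4] R. J. Aumann. Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*, 1959.

[5] Y. Aumann and Y. Dombb. Pareto efficiency and approximate Pareto efficiency in routing and load balancing games. *SAGT*, 2010.

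[6] G. Christodoulou, E. Koutsoupias and P. Spirakis. On the performance of approximate equilibria in congestion games. *Algorithmica*, 2011.

[7] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[8] J. Do Dinh and A. Hollender. Tight inapproximability of Nash equilibria in public goods games. arXiv:2402.14198.

[9] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.

[10] M. Feldman and T. Tamir. Approximate strong equilibrium in job scheduling games. *Journal of Artificial Intelligence Research*, 2009.

[11] I. Geffner and M. Tennenholtz. Strengthening Nash equilibria. arXiv:2312.14745.

[12] M. Liu, G. Farina and A. Ozdaglar. Computing equilibrium beyond unilateral deviation. arXiv:2604.28186.

[13] R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

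[14] S. Oren, M. Schapira and M. Tennenholtz. Pay or play. arXiv:1309.6854.

[15] C. Papadimitriou and B. Peng. Public goods games in directed networks. *Games and Economic Behavior*, 2023.

[16] T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 2003.

[17] C. W. Sung and K. K. Leung. A generalized framework for distributed power control in wireless networks. *IEEE Transactions on Information Theory*, 2005.
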